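# Sharp Bandwidth Scaling Laws for Wireless Vehicular Platoons with Orthogonal Unicast Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vehicle-to-vehicle (V2V) links of an autonomous platoon must share a limited band. In the framework of Zeng, Semiari, Saad, and Bennis, the band is divided equally among the $M$ followers, and the bandwidth required for stability grows at least linearly with $M$. In this paper, the growth of the least sufficient bandwidth is determined over all controllers. The model has orthogonal unicast links of fixed spectral efficiency, followers that observe other vehicles only through packets, and disturbances that enter only at the leader. Quantization and scheduling overhead are ignored. Stability means convergence to an equilibrium with time headway $h$, with peak speed and spacing errors bounded relative to the leader's disturbance by a gain $\Gamma$. First, the best fixed split of the band is shown to need $\Theta(M)$ packets per headway time. Then, the best time-triggered schedule with $\Gamma=1$ is shown to need $\log_2M+\ln\ln M+O(1)$ packets. Finally, for each fixed $\Gamma>1$, the best event-triggered schedule is shown to need $\Theta(\sqrt{\log M})$ packets. The last lower bound also holds over fading channels and for senders that know the entire past. In the three cases, the largest stable platoon is respectively linear in the bandwidth, exponential in the bandwidth, and exponential in its square.

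## I. Introduction

Platooning lets autonomous vehicles travel closely together and thereby increases road capacity. To keep their distances, the followers must learn of the leader's maneuvers in time. When this information travels over wireless links, the available spectrum limits how many vehicles can join.

Zeng, Semiari, Saad, and Bennis [1] quantified this limit through a joint analysis of communication and control. They gave each of the $M$ links a bandwidth $\omega/M$, derived delay thresholds for an optimal velocity controller, and optimized its two gains. Their string stability threshold is below the time headway for every choice of gains, while the transmission delay is proportional to $M$. Their admissible platoon size is therefore at most linear in $\omega$. We ask how far this can be improved when the controller and the allocation are both free.

Related work falls into two groups. The first certifies string stability [2] over imperfect networks. It covers sampling and delays [3], event-triggered transmission [4], packet losses [5], and event-triggering with random delays [6]. These certificates place a rate or delay condition on every link, so the resources that they reserve grow at least linearly with $M$. Platoon size has also been related to radio parameters in an infrastructure-based design [7]. The second group economizes on updates without a vehicle string in the loop. Fisheye routing [8] and distance-sensitive tracking [9] inform distant nodes less often, and harmonic broadcasting [10] obtains a logarithmic bandwidth from linearly growing deadlines. Online tracking [11], [12] minimizes the number of messages for one error tolerance. To our knowledge, neither group determines the total packet rate that a stable platoon needs.

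We provide matching lower bounds and constructions for this rate, in the model of Section II. The contributions are as follows.

- We show that the linear law of [1] cannot be improved by any controller or any unequal split, as long as the split is fixed.
- We show that time-triggered scheduling with unit peak gain needs $\log_2M+\ln\ln M+O(1)$ packets per headway time. This determines the largest platoon up to a constant factor. The same formula holds under the energy criterion implied by the string stability condition of [1].
- We show that event-triggered scheduling with any fixed peak gain above one needs $\Theta(\sqrt{\log M})$ packets per headway time. Its worst-case advantage over time-triggering is thus unbounded, in contrast with the constant factor known for a single stochastic integrator [13].

Several ingredients are borrowed. Followers track delayed copies of a trajectory, as in Newell's model [14], and updates become rarer with distance, as in [8]–[10]. The trigger is a form of dead reckoning [15]. Our count of nested sampling times is related to the subdivision problem of de Bruijn and Erdős [16]. The square root comes from the principle, due to Dorronsoro [17] and Jones [18], that the deviations of a Lipschitz function from linearity are square-summable over scales. We implement it with total variation minimization [19] at dyadic parameters, in the spirit of [20]. Every form of these ideas that we need is proved here.

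Section II describes the model. Section III gives stability conditions and treats the fixed split. Sections IV and V treat time-triggered and event-triggered scheduling. Section VI derives design guidelines, and Section VII concludes.

## II. System Model

### A. Platoon Model

Consider a leader $0$ and followers $1,\dots,M$ with positions $x_i$. Each follower controls its acceleration $u_i=\ddot x_i$. Under the range policy of [1], the equilibrium spacing at speed $v\in[0,v_{\max}]$ is $d_{\rm dense}+hv$, where
$$h=\frac{d_{\rm sparse}-d_{\rm dense}}{v_{\max}}$$
is the time headway. Until time $0$, the platoon is in equilibrium at speed $\hat v$. The position, velocity, and spacing errors are
$$y_i(t)=x_i(t)-x_i(0)-\hat vt,\qquad z_i=\dot y_i,\qquad \delta_i=y_{i-1}-y_i .$$
A *maneuver* is a bounded measurable function $z_0$ that vanishes for $t<0$. No other disturbance acts on the platoon.

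A follower knows the time, its own state, and the contents and arrival times of the packets delivered to it. It may therefore draw conclusions from silence, but it has no range sensor. Its control law is an arbitrary causal function of this information.

### B. Channel Model and Resource Allocation

Link $i$ carries packets of $S$ bits from vehicle $i-1$ to vehicle $i$. As in [1], the links use orthogonal parts of a band of width $\omega$. We fix the spectral efficiency $\eta$, so that the band supports
$$P=\omega\eta/S$$
packets per second. We say that a time interval *contains* a packet if the packet both starts and is delivered in it. An interval of length $T$ contains at most $PT$ packets. Transmissions begin at time $0$ and are lossless, except where stated otherwise.

As in [1], quantization is ignored. In the lower bounds, a packet may carry everything its sender knows when the packet starts. In the constructions, it carries one position sample and a header. We compare three kinds of allocation.

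1. *Fixed split.* Link $i$ owns a rate $P_i$, with $\sum_iP_i\le P$. The sender decides from its own information when to start a packet, which is delivered $1/P_i$ seconds later. The choice in [1] is $P_i=P/M$.
2. *Time-triggered.* All start and delivery times are chosen in advance, independently of the maneuver. They need not be periodic.
3. *Event-triggered.* The schedule may depend causally on the maneuver. The scheduler knows which packets are waiting, and this signaling is not charged.

### C. Stability Requirements

A *protocol* consists of an allocation, the packet contents, and the control laws. It is *plant stable* if $z_i(t)\to c$ and $\delta_i(t)\to hc$ for every follower whenever $z_0(t)=c$ for all large $t$.

For $\Gamma\ge1$, a protocol is *$\Gamma$-stable* if it is plant stable and, for every maneuver and every follower,
$$\|z_i\|_\infty\le\Gamma\|z_0\|_\infty,\qquad \|\delta_i\|_\infty\le\Gamma h\|z_0\|_\infty. \tag{1}$$
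This is leader-to-follower string stability in the peak norm. If $\Gamma\|z_0\|_\infty\le\min(\hat v,v_{\max}-\hat v)$, then (1) keeps all speeds in $[0,v_{\max}]$ and all spacings in $[d_{\rm dense},d_{\rm sparse}]$.

A protocol is *energy stable* if it is plant stable and $\|z_i\|_2\le\|z_0\|_2$ for every maneuver and every follower. For a stable linear time-invariant platoon, the condition $|T_i(jf)|\le1$ used in [1] implies this inequality.

We write $P_{\rm F}(M,\Gamma)$, $P_{\rm T}(M,\Gamma)$, and $P_{\rm E}(M,\Gamma)$ for the infimum of $P$ over the $\Gamma$-stable protocols of the three kinds.

## III. Stability Analysis of the Control System

### A. A Necessary Condition

For $0\le s<t$, call follower $i$ *blind* on $(s,t]$ if its motion up to time $t$ is determined by the maneuver up to time $s$.

**Lemma 1.** *(a) Under a $\Gamma$-stable protocol, every blind interval of follower $i$ has length at most $\Gamma ih$.*

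*(b) Under an energy stable protocol, the same holds for each $\Gamma>1$ and all blind intervals that start sufficiently late.*

*Proof:* See Appendix A.

The permitted age of information thus grows with the position in the platoon. To exploit this, a controller must spread the resulting position error over many gaps.

### B. A Sufficient Condition

In all constructions we measure time in units of $h$, so that $h=1$. Let $g_k=2^{k-2}$ for $k\ge0$, and let $I_k$ be the piecewise linear interpolant of $y_0$ on the grid $g_k\mathbb Z$. For a function $f$, write
$$\bar f(t)=\int_{-1/2}^{1/2}f(t+\sigma)\,d\sigma .$$

**Lemma 2.** *Let $f_1=I_0$. For each $i\ge2$, choose a possibly empty family of non-overlapping intervals $[\alpha,\beta]$ of equal length, such that $f_{i-1}$ is affine on $[\alpha+1,\beta]$ whenever $\beta>\alpha+1$. Obtain $f_i$ by replacing $f_{i-1}$ with its chord on each of these intervals. Then the motions*
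$$y_i(t)=\bar f_i(t-i) \tag{2}$$
*are plant stable and satisfy (1) with $\Gamma=1$. Moreover, $\|z_i\|_p\le\|z_0\|_p$ for all $p\in[1,\infty]$, and $\|u_i\|_\infty\le2\|z_0\|_\infty$.*

*Proof:* See Appendix B.

Follower $i$ can execute (2) if it knows $f_i$ and its right derivative at $s$ by time $s+i-\frac12$.

### C. Fixed Bandwidth Split

**Proposition 1.** *For all $M\ge1$ and $\Gamma\ge1$,*
$$M/\Gamma\le hP_{\rm F}(M,\Gamma)\le4M.$$
*The upper bound is attained with an equal split. Every energy stable protocol with a fixed split has $hP\ge M$.*

*Proof:* See Appendix C.

The equal split of [1] is therefore optimal among fixed splits up to a constant factor. Sublinear growth requires an allocation that changes over time.

## IV. Time-Triggered Scheduling

### A. Lower Bound on the Packet Rate

We assign a *stamp* to each packet. On link $1$, the stamp is the start time. On link $i\ge2$, it is the largest stamp delivered to vehicle $i-1$ by the time the packet starts, or $-\infty$ if there is none. By induction on $i$, the content of a packet depends only on the maneuver up to its stamp.

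In this subsection, the time unit is $\Gamma h$. Lemma 1(a) then gives the following freshness condition:
$$\text{for every } t>i,\ \text{follower } i \text{ has received a stamp}\ \ge t-i\ \text{by time } t. \tag{3}$$

The next lemma counts the packets that (3) requires. The count increases when packets are known to travel slowly.

**Lemma 3.** *Consider a time-triggered schedule satisfying (3). Let $k\ge0$, $m=2^{k+1}\le M$, and $c_0,\dots,c_{k-1}\in[0,\frac14]$. Suppose that, for each $n<k$,*
$$\text{every packet with stamp } s\ge0 \text{ on a link } i\ge2^n \text{ is delivered at time}\ \ge s+c_ni. \tag{4}$$
*Then every interval of length $T$ in $[0,\infty)$ contains at least $\psi_kT-5m$ packets of links $1,\dots,m$, where $\psi_k=\sum_{n<k}(1+c_n)$.*

*Proof:* See Appendix D.

The traffic of the front links in turn delays the packets bound for the rear. Applying Lemma 3 inductively to this effect gives a second-order term.

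**Theorem 1.** *Let $M\ge4$ and $K=\lfloor\log_2M\rfloor-1$. Every $\Gamma$-stable time-triggered protocol satisfies*
$$\Gamma hP\ge K+\max\{0,\ \ln K-6\}.$$
*Every energy stable time-triggered protocol satisfies the same bound with $\Gamma=1$.*

*Proof:* See Appendix E.

### B. Controller and Schedule Design

We return to the unit $h=1$. Let $K=\lceil\log_2M\rceil+2$, and define
$$\kappa_k=\frac1{K-k+3},\qquad i_k=\lceil(1+\kappa_k)g_k\rceil+k\qquad(0\le k\le K).$$
Then $i_0=1$ and $i_K>M$. For $k<K$, *block $k$* consists of the indices $i_k\le i<i_{k+1}$, and its size is $n_k=i_{k+1}-i_k$.

Each link in block $k$ relays the samples $y_0(t)$ with $t\in g_k\mathbb Z$ and $t>0$. Time is divided into slots of length $1/P$. Each slot goes to the frontmost link with a waiting packet, and that link sends its oldest packet.

For $i$ in block $k$, put
$$L_i=g_k\Big(1+\frac{i-i_k}{n_k}\Big).$$
Define $f_i$ by replacing $I_k$ with its chord on every interval $[\beta-L_i,\beta]$ with $\beta\in g_{k+1}\mathbb Z$. Follower $i$ moves according to (2). Across block $k$, the reference path thus changes gradually from $I_k$ to $I_{k+1}$.

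**Theorem 2.** *Let $K=\lceil\log_2M\rceil+2$. For some $P$ with*
$$hP\le K+\ln K+26,$$
*this time-triggered protocol is causal, $1$-stable, and energy stable. Its accelerations are at most $2\|z_0\|_\infty/h$.*

*Proof:* See Appendix F.

Theorems 1 and 2 give
$$hP_{\rm T}(M,1)=\log_2M+\ln\ln M+O(1), \tag{5}$$
and the same formula holds for energy stability. For each fixed $\Gamma>1$, they give $hP_{\rm T}(M,\Gamma)=\Theta(\log M)$.

## V. Event-Triggered Scheduling

The platoon responds to the leader on about $\log_2M$ time scales. A time-triggered schedule must prepare for the largest fluctuation on each of them. However, the squared fluctuations of a bounded speed have a bounded sum over the scales. The fluctuations themselves therefore sum to $O(\sqrt{\log M})$. This section shows that this sum governs the packet rate.

### A. Lower Bound on the Packet Rate

We prove the bound in a more permissive model. Each packet still has one receiver, but its sender may be any node, including one that knows the entire past. Packets may be arbitrarily large and may arrive instantly.

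The run may also depend on a random element $\Omega$ whose law does not depend on the maneuver. This element can describe fading, interferer positions, and coin tosses. For each value of $\Omega$, we require only two properties:

- Maneuvers that agree up to time $t$ produce runs that agree up to time $t$.
- The position $y_i(t)$ is determined by the contents and arrival times of the packets delivered to follower $i$ up to time $t$.

**Theorem 3.** *Let $M\ge2$, $r>0$, and $\Gamma\ge1$. Suppose that $\mathbb E|\delta_i(t)|\le\Gamma hr$ for all $i$, all $t$, and all Lipschitz maneuvers with $|z_0|\le r$ and $|\dot z_0|\le2r/h$. Then, for arbitrarily large $T$, one of these maneuvers causes an expected number of deliveries in $[0,T]$ of at least*
$$\frac{T\sqrt{\lfloor\log_2M\rfloor}}{160\,\Gamma h}.$$
*In particular, $hP_{\rm E}(M,\Gamma)\ge\sqrt{\lfloor\log_2M\rfloor}/(160\Gamma)$.*

*Proof:* See Appendix G.

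Hence no finite packet rate keeps even the mean spacing errors uniformly bounded in arbitrarily long platoons.

### B. Controller and Trigger Design

Let $h=1$, $1<\Gamma\le2$, $\varepsilon=(\Gamma-1)/4$, and $K=\lfloor\log_2M\rfloor+1$. Let $\zeta=\dot I_0$, taken to be constant on each cell $(t-g_0,t]$ with $t\in g_0\mathbb Z$. Let $R(t)$ be the least number $2^n$, $n\in\mathbb Z$, that is at least $\sup_{s\le t}|\zeta(s)|$. Put $R(t)=0$ if this supremum is zero. The function $R$ is nondecreasing, the leader knows it at grid times, and
$$|\zeta(t)|\le R(t)\le2\|z_0\|_\infty .$$

The leader runs one predictor for each *level* $k=0,\dots,K$. An *update* at time $t$ reports $y_0(t)$. The times $-g_k$ and $0$ count as initial updates known to everyone. At each positive $t\in g_k\mathbb Z$, let $p_k(t)$ be the value at $t$ of the line through the last two level-$k$ updates. A new level-$k$ update is issued if
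$$|y_0(t)-p_k(t)|>\varepsilon g_kR(t), \tag{6}$$
or if $t\in g_K\mathbb Z$. It is relayed to all followers $i<2^{k+1}$, which takes fewer than $8g_k$ packets. Each slot of length $1/P$ advances the oldest unfinished update of the lowest waiting level by one hop.

At a grid time $t\in g_k\mathbb Z$, put $F_k(t)=y_0(t)$ if $t\le0$ or an update is issued, and $F_k(t)=p_k(t)$ otherwise. Extend $F_k$ by linear interpolation. Follower $i=(1+\lambda)2^k$, with $0\le\lambda<1$, moves according to
$$y_i(t)=(1-\lambda)\,\bar F_k(t-2^k)+\lambda\,\bar F_{k+1}(t-2^{k+1}). \tag{7}$$

A level-$k$ update must be delivered within time $g_k$. We therefore need to bound the traffic in every window of this length, for every maneuver.

**Lemma 4.** *Let $0\le k\le K$ and $W=[w,w+g_k)$, where $w\in g_k\mathbb Z$ and $w\ge0$. Let $N_l$ be the number of level-$l$ updates in $W$. Then*
$$\sum_{l=0}^kg_lN_l\le\frac{23}{\varepsilon}\sqrt{k+1}\;g_k .$$

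*Proof:* See Appendix H.

**Theorem 4.** *Let $1<\Gamma\le2$ and*
$$B=\frac{740}{\Gamma-1}\sqrt{\log_2M+2}.$$
*For some $P$ with $hP\le B$, this event-triggered protocol is causal and $\Gamma$-stable. Its accelerations are at most $2\Gamma\|z_0\|_\infty/h$.*

*Proof:* See Appendix I.

Since $P_{\rm E}$ is nonincreasing in $\Gamma$, Theorems 3 and 4 give
$$hP_{\rm E}(M,\Gamma)=\Theta\big(\sqrt{\log M}\big)\quad\text{for each fixed }\Gamma>1. \tag{8}$$

The design also gives a reliability guarantee for the whole platoon over a finite horizon.

**Corollary 1.** *In Theorem 4, suppose that slots succeed independently with probability $q>0$ and that failed packets remain queued. Let $hP\ge2B/q$ be a multiple of $4$. Then the bounds (1) hold on $[0,T]$ for all followers with probability at least*
$$1-\lceil4T/h\rceil\,e^{-qhP/32}.$$

*Proof:* See Appendix I.

## VI. Platoon Size and Design Guidelines

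**Corollary 2.** *Let $H=h\omega\eta/S$. As $H\to\infty$, the largest number of followers that admits a $\Gamma$-stable protocol is*

- *$\Theta(H)$ under a fixed split, for each fixed $\Gamma\ge1$;*
- *$\Theta(2^H/H^{\ln2})$ under time-triggered scheduling, for $\Gamma=1$;*
- *$\exp(\Theta(H^2))$ under event-triggered scheduling, for each fixed $\Gamma>1$.*

*Proof:* Invert Proposition 1, (5), and (8). In the second case, (5) gives $\log_2M=H-\ln H+O(1)$. ∎

Under time-triggered scheduling, each additional packet per headway time thus roughly doubles the admissible size. The table evaluates our bounds for $\Gamma=1$ and the value $h=1$ s used in [1]. The entries are packets per second for the whole platoon.

| $M$ | Fixed split, necessary | Time-triggered, necessary | Time-triggered, sufficient |
|---|---|---|---|
| 10 | 10 | 2 | 34 |
| 100 | 100 | 5 | 38 |
| 1000 | 1000 | 8 | 41 |

With $S=3200$ bits and $\eta=1$ bit/s/Hz, a string of 1000 followers needs at least 3.2 MHz under any fixed split, whereas 132 kHz suffices with scheduling. The bounds show no gain for platoons as short as those simulated in [1]. The constant in Theorem 4 is large, so the advantage that we prove for event-triggering is asymptotic.

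## VII. Conclusions

We have determined how far the platoon size guideline of [1] can be improved over orthogonal unicast links when only the leader maneuvers. A fixed split forces linear bandwidth. Time-triggered scheduling reduces the requirement to $\log_2M+\ln\ln M+O(1)$ packets per headway time at unit gain. Event-triggered scheduling reduces it to $\Theta(\sqrt{\log M})$ at any fixed larger gain, and no protocol does better. For event-triggering at exactly $\Gamma=1$, our results place the rate only between the orders $\sqrt{\log M}$ and $\log M$. Spatial reuse, broadcast reception, range sensors, and disturbances acting on followers lie outside the model.

## Appendix

### A. Proof of Lemma 1

(a) Let follower $i$ be blind on $(s,t]$. Consider the two maneuvers that vanish up to $s$ and equal $\pm r$ afterwards. They give the same $y_i(t)$, while $y_0(t)=\pm r(t-s)$. For one of them,
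$$r(t-s)\le|y_0(t)-y_i(t)|\le\sum_{j\le i}|\delta_j(t)|\le\Gamma ihr .$$

(b) Suppose that blind intervals of length $\Delta=\Gamma ih$ start at arbitrarily late times. Fix one starting at $s_1$, and take another starting at $s_2>s_1+\Delta$. Let $z_0=r$ on $(s_1,s_2]$ and $z_0=0$ elsewhere.

Up to time $s_1+\Delta$, follower $i$ responds as it does to the zero maneuver, so $z_i=0$. Up to time $s_2+\Delta$, it responds as it does to the step $r\mathbf 1_{(s_1,\infty)}$. Using $r^2-z_i^2=2r(r-z_i)-(r-z_i)^2$ on $(s_1,s_2]$, we obtain
$$0\le\int(z_0^2-z_i^2)\le2r\,[y_0(s_2)-y_i(s_2)]-r^2\Delta-\int_{s_2}^{s_2+\Delta}z_i^2 .$$
By plant stability for the step, the right side tends to $2r^2(ih-\Delta)<0$ as $s_2\to\infty$. This is a contradiction. ∎

### B. Proof of Lemma 2

Let $r=\|z_0\|_\infty$. Taking a chord replaces the derivative by its average over an interval. Jensen's inequality therefore gives
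$$\|z_i\|_p\le\|\dot f_i\|_p\le\dots\le\|\dot f_1\|_p\le\|z_0\|_p .$$
In particular, each $f_i$ is $r$-Lipschitz. Also $u_i(t)=\dot f_i(t-i+\frac12)-\dot f_i(t-i-\frac12)$, so $|u_i|\le2r$.

For the spacing, note that two $r$-Lipschitz functions $f,\tilde f$ that agree at some point of $[s,s+\ell]$ satisfy
$$|f(s+\ell)-\tilde f(s)|\le r\ell. \tag{9}$$
Every interval of length at least $\frac12$ meets $g_0\mathbb Z$. Hence
$$|\delta_1(t)|=\Big|\int_{1/2}^{3/2}[y_0(t)-I_0(t-\sigma)]\,d\sigma\Big|\le\int_{1/2}^{3/2}r\sigma\,d\sigma=r. \tag{10}$$

For $i\ge2$, the error $\delta_i(t)$ is an average of values of $D(s)=f_{i-1}(s+1)-f_i(s)$. If $f_{i-1}$ and $f_i$ agree somewhere in $[s,s+1]$, then $|D(s)|\le r$ by (9). Otherwise, $[s,s+1]$ lies inside one chord interval $[\alpha,\beta]$. By hypothesis, $D$ is affine on $[\alpha,\beta-1]$, and (9) applies at both endpoints. Again $|D(s)|\le r$.

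Finally, if $y_0$ is eventually affine with slope $c$, then each $f_i$ eventually equals $y_0$. Thus $y_i(t)=y_0(t-i)$ for large $t$, which gives $z_i=\delta_i=c$. ∎

### C. Proof of Proposition 1

By induction on $i$, the packets delivered to follower $i$ up to time $t$ are determined by the maneuver up to time $t-\sum_{j\le i}1/P_j$. Follower $M$ is therefore blind on every interval of length $\sum_j1/P_j$. By the Cauchy–Schwarz inequality, this length is at least $M^2/P$. Lemma 1(a) gives $M^2/P\le\Gamma Mh$. For energy stability, apply Lemma 1(b) and let $\Gamma\downarrow1$.

For the upper bound, take $h=1$ and $P_i=4$. Relay every sample on $g_0\mathbb Z$ and use $f_i=I_0$ in Lemma 2. Follower $i$ knows the linear piece of $I_0$ at $s$ by time $s+\frac14+\frac i4\le s+i-\frac12$, as required. ∎

### D. Proof of Lemma 3

The case $k=0$ is trivial, so let $k\ge1$. The hypotheses survive a forward shift of the time origin, so we may take the interval to be $[0,T]$. Put
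$$c(i)=\max\{c_n:\ n<k,\ 2^n\le i\}.$$

*Step 1: Nested point sets.* For $1\le i\le m$, let $A_i$ consist of the following points of $(0,T)$:

- the stamps of the packets delivered on link $i$ by time $T$;
- the auxiliary points $T-2^{l-1}$ with $0\le l\le k+1$ and $2^{l+1}>i$.

Every finite stamp delivered on link $i+1$ was delivered earlier on link $i$. Hence $A_1\supseteq\dots\supseteq A_m$. The auxiliary points contribute at most $\sum_{l\le k+1}2^{l+1}\le4m$ to $\sum_i|A_i|$. A packet cannot start before its stamp, so $[0,T]$ contains at least $\sum_i|A_i|-4m$ packets of links $1,\dots,m$.

*Step 2: Gap lengths.* Call the components of $(0,T)\setminus A_i$ the gaps of $A_i$. We claim that every gap $(\alpha,\beta)$ satisfies
$$\beta-\alpha\le(1-c(i))\,i. \tag{11}$$

Suppose first that $\alpha\ge T-i$. Choose $l$ with $2^l\le i<2^{l+1}$, so that $i/4<2^{l-1}\le i/2$. The gap lies in $[T-i,T]$ and avoids $T-2^{l-1}$. Its length is therefore at most $3i/4$, which gives (11).

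Now suppose that $\alpha<T-i$ and that (11) fails. Choose $t$ with $\alpha+i<t<\min\{T,\beta+c(i)i\}$. By (3) and (4), follower $i$ has received by time $t$ a stamp in $[t-i,\ t-c(i)i]\subset(\alpha,\beta)$. This contradicts the definition of a gap.

*Step 3: A potential function.* Define the convex function
$$\Phi(x)=\sum_{n<k}(1+c_n)(x-2^n)^+ .$$
The potential of a point set is the sum of $\Phi$ over its gap lengths. By (11), the potential of $A_1$ is zero.

Pass from $A_i$ to $A_{i+1}$ by deleting one point at a time, and write $c=c(i+1)$. Each deletion merges two intervals into one of length $G\le(1-c)(i+1)$. By convexity, it raises the potential by at most
$$\Phi(G)-2\Phi(G/2)=\sum_{n<k}(1+c_n)\big[(G-2^n)^+-(G-2^{n+1})^+\big].$$
Only indices with $2^n<G\le i+1$ contribute, and these have $c_n\le c$. The increase is thus at most $(1+c)(G-1)^+\le i$.

Also, $\Phi(x)\ge\psi_kx-\frac54 2^k\ge\psi_kx-m$, and $A_m$ has $|A_m|+1$ gaps of total length $T$. Therefore
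$$\sum_{i<m}i\,(|A_i|-|A_{i+1}|)\ge\psi_kT-m(|A_m|+1).$$
Adding $m|A_m|$ to both sides gives $\sum_{i\le m}|A_i|\ge\psi_kT-m$. Step 1 completes the proof. ∎

### E. Proof of Theorem 1

Use the time unit $\Gamma h$, in which the packet rate is $H=\Gamma hP$. In the energy stable case, take any $\Gamma>1$. By Lemma 1(b), condition (3) then holds after a shift of the time origin, and we let $\Gamma\downarrow1$ at the end.

Lemma 3 with $k=K$, all $c_n=0$, and $T\to\infty$ gives $H\ge K$. It remains to show that $H\ge K+\ln K-6$. We may assume that $H\le K+\ln K$.

For $0\le n<K$, write $d=K-n$ and set
$$c_n=\frac1{d+4\sqrt d}\quad\text{if }64\le d\le K/2,\qquad c_n=0\quad\text{otherwise}.$$
Since $1/(d+4\sqrt d)\ge1/d-4d^{-3/2}$, every integer $A\ge64$ satisfies
$$\sum_{A\le d\le K/2}\frac1{d+4\sqrt d}\ \ge\ \ln\frac K{2A}-\frac8{\sqrt{A-1}}\ \ge\ \ln\frac KA-1.8. \tag{12}$$
This also holds when the sum is empty, because the lower bounds are then negative.

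We prove (4) by induction on $n$. It is trivial when $c_n=0$. Otherwise, put
$$j=\lceil\sqrt d\,\rceil,\qquad k=n-j\ge0,\qquad m=2^{k+1}.$$
Take a packet with stamp $s\ge0$ on a link $i\ge2^n$, and let $s+\Lambda$ be its delivery time. It ends a chain of packets with stamp $s$, one on each of the links $1,\dots,i$. Hence $[s,s+\Lambda]$ contains at least $i-m$ packets of links beyond $m$. By the induction hypothesis and Lemma 3, it also contains at least $\psi_k\Lambda-5m$ packets of links $1,\dots,m$. The total is at most $H\Lambda$, so
$$(H-\psi_k)\Lambda\ge i-6m\ge(1-12\cdot2^{-j})\,i\ge(1-d^{-1/2})\,i. \tag{13}$$
The last step uses $2^x\ge12x$ for $x\ge8$.

Next, apply (12) with $A=d+j+1$. Together with $H\le K+\ln K$, this gives
$$H-\psi_k\le d+j+\ln(d+j+1)+1.8\le d+2\sqrt d. \tag{14}$$
Here we used $2.8+\ln(x^2+x+2)\le x$ for $x=\sqrt d\ge8$. Combining (13) and (14),
$$\frac\Lambda i\ge\frac{1-d^{-1/2}}{d+2\sqrt d}\ge\frac1{d+4\sqrt d}=c_n .$$
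This completes the induction.

Finally, Lemma 3 with $k=K$ and $T\to\infty$ gives $H\ge\psi_K$. By (12) with $A=64$, we have $\psi_K\ge K+\ln K-6$. ∎

### F. Proof of Theorem 2

*Step 1: Load.* The sequence $\kappa_k$ is increasing and at most $\frac13$. By the definition of $i_k$,
$$(1+\kappa_k)g_k\le n_k\le(1+2\kappa_{k+1}-\kappa_k)g_k+2. \tag{15}$$
Let $\rho_k=\sum_{l\le k}n_l/g_l$. Since $\sum_{k=1}^K\kappa_k\le\ln\frac{K+2}2\le\ln K$ and $\sum_k2/g_k\le16$,
$$\rho_{K-1}\le K+\sum_{k=1}^K\kappa_k+\kappa_K+16\le K+\ln K+17 .$$
Let $P$ be the least multiple of $4$ that is at least $\rho_{K-1}+5$. Then $P\le K+\ln K+26$, and all sampling times are slot boundaries. Each $n_l/g_l$ is at least $1$, so
$$P-\rho_k\ge K-k+4. \tag{16}$$

*Step 2: Latency.* Suppose that a sample taken at time $t$ reaches follower $i$ of block $k$ at time $t'$. Let $[t_0,t']$ be the longest run of consecutive slots that ends at $t'$ and is used by links $1,\dots,i$. The priority rule gives $t_0\le t$.

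Nothing was waiting on these links in the slot before $t_0$. All packets in the run therefore carry samples taken in $[t_0,t')$. A link in block $l$ carries at most $(t'-t_0)/g_l+1$ of them. Thus $P(t'-t_0)\le\rho_k(t'-t_0)+i$, and (16) gives
$$t'-t\le\frac i{K-k+4}. \tag{17}$$

*Step 3: Causality.* By (15),
$$(1+\kappa_k)L_i\le(1+\kappa_k)g_k+i-i_k\le i-\tfrac23 .$$
The last step holds because $i_k-(1+\kappa_k)g_k$ is at least $k$ for $k\ge1$, and at least $\frac23$ for $k=0$. Dividing by $1+\kappa_k\le\frac43$,
$$L_i\le i-\frac i{K-k+4}-\frac12. \tag{18}$$
Since $g_k\le L_i<2g_k$, the linear piece of $f_i$ immediately to the right of $s$ is determined by the samples on $g_k\mathbb Z$ taken up to time $s+L_i$. By (17) and (18), follower $i$ has these samples by time $s+i-\frac12$.

*Step 4: Stability.* The formula of block $k$ gives $I_k$ at $i=i_k$, and it gives $I_{k+1}$ when extended to $i=i_{k+1}$. So $f_1=I_0$, and for $i_k<i\le i_{k+1}$ the path $f_i$ arises from $f_{i-1}$ by taking chords on the intervals $[\beta-L_i,\beta]$, $\beta\in g_{k+1}\mathbb Z$. The function $f_{i-1}$ is affine on $[\beta-L_{i-1},\beta]$, and $L_i-L_{i-1}=g_k/n_k\le1$. Lemma 2 therefore applies. ∎

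### G. Proof of Theorem 3

Choose units in which $r=1$ and $\Gamma h=1$. Let
$$K=\lfloor\log_2M\rfloor,\qquad Q=\lceil\sqrt{2K}\,\rceil\le2\sqrt K,\qquad T_k=5Q\,2^k\quad(1\le k\le K).$$
Let $T$ be a multiple of $T_K$. The *scale-$k$ intervals* are the consecutive intervals of length $T_k$ that partition $(0,T]$. Give each such interval $J$ an independent uniform sign $\xi_J$, independent also of $\Omega$. Let $\chi_J$ equal $1$ on the first half of $J$ and $-1$ on its second half.

*Step 1: A random maneuver.* Start with $Z_{K+1}=0$ and proceed for $k=K,\dots,1$. The function $Z_{k+1}$ is constant on each scale-$k$ interval $J$. Call $J$ *active* if this constant has modulus less than $1$. Set $Z_k=Z_{k+1}+\xi_J\chi_J/Q$ on each active $J$, and $Z_k=Z_{k+1}$ elsewhere.

At a fixed time in $(0,T]$, these values form a symmetric random walk with step $1/Q$, absorbed at $\pm1$. Its second moment is at most $K/Q^2\le\frac12$. Every interval is therefore active with probability at least $\frac12$.

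Let $z_0(t)=\int_{t-1}^tZ_1$. Then $|z_0|\le1$ and $|\dot z_0|\le2\le2/h$, so this maneuver is admissible. Moreover,
$$\Big|y_0(t)-\int_0^tZ_1\Big|\le\frac12. \tag{19}$$

*Step 2: Reversing one sign.* Fix all the signs. Let $J$ be an active scale-$k$ interval with left endpoint $t_1$ and midpoint $t_2$. Compare the run with the one in which $\xi_J$ is reversed, using the same $\Omega$.

The two maneuvers agree up to $t_1$. The terms of coarser scales are unchanged, and in both runs the terms of finer scales integrate to zero over each half of $J$. Hence $\int_0^{t_2}Z_1$ changes by exactly $T_k/Q=5\cdot2^k$ in modulus. By (19), the two values of $y_0(t_2)$ differ by at least $4\cdot2^k$.

Take a follower $i$ with $2^{k-1}<i\le2^k$. Let $e$ and $e'$ be the values of $y_0(t_2)-y_i(t_2)$ in the two runs. By hypothesis,
$$\mathbb E_\Omega(|e|+|e'|)\le2i\le2\cdot2^k .$$
If follower $i$ receives nothing during $(t_1,t_2]$ in either run, then its two positions at $t_2$ coincide, and $|e|+|e'|\ge4\cdot2^k$. By Markov's inequality, this has probability at most $\frac12$. So the expected numbers of deliveries to $i$ during $J$ in the two runs sum to at least $\frac12$.

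*Step 3: Summation.* Whether $J$ is active does not depend on $\xi_J$. Averaging over the signs, follower $i$ thus receives at least $\frac12\cdot\frac14=\frac18$ packets during $J$ in expectation. Each packet has one receiver, and each follower is used at no more than one scale. The expected total is therefore at least
$$\sum_{k=1}^K2^{k-1}\cdot\frac T{T_k}\cdot\frac18=\frac{TK}{80Q}\ge\frac{T\sqrt K}{160}.$$
Some choice of signs attains at least this average. In the model of Section II, at most $PT$ packets are delivered in $[0,T]$, which gives the bound on $P_{\rm E}$. ∎

### H. Proof of Lemma 4

Give each level-$l$ update the weight $g_l$. We divide the updates in $W$ into three classes.

*Step 1: The first update of each level.* These have total weight at most $\sum_{l\le k}g_l\le2g_k$.

Call the other updates *late*. A late update lies in $(w,w+g_k)$, hence outside $g_K\mathbb Z$, so it satisfies (6). The update preceding it occurs no earlier than $w$.

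*Step 2: Updates that follow a change of $R$.* Partition $(w,w+g_k]$ into the maximal intervals $E=(e,e']$ on which $R$ has a constant value $R_E$. Their endpoints lie in $g_0\mathbb Z$. If $R_E=0$, then all samples so far vanish and $E$ has no late update. For $R_E>0$, put
$$D_E=\frac1{R_E}\int_w^{e'}R .$$
The value of $R$ at least doubles from one interval to the next, so $\sum_ED_E\le2g_k$.

Consider a late level-$l$ update at $t\in E$, preceded by an update at $t'\ge w$. The slope $s$ of the prediction is an average of $\zeta$ before $t'$, so $|s|\le R(t')$. By (6),
$$\varepsilon g_lR_E<\Big|\int_{t'}^t(\zeta-s)\Big|\le2\int_{t'}^tR\le2R_ED_E .$$
Only levels with $g_l<2D_E/\varepsilon$ can therefore have late updates in $E$, and their weights sum to at most $4D_E/\varepsilon$. The second class consists of the first two late updates of each level in each $E$. Its total weight is at most $\sum_E8D_E/\varepsilon\le16g_k/\varepsilon$.

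*Step 3: Approximations of the speed.* Fix $E=(e,e']$ with $R_E>0$. Consider the functions $\varphi$ on $E$ that are constant on each cell of $g_0\mathbb Z$, and let $\mathrm{TV}(\varphi)$ be the sum of the moduli of their jumps inside $E$. For $\mu>0$, let $\varphi_\mu$ attain the finite-dimensional minimum
$$U(\mu)=\min_\varphi\Big\{\frac12\int_E(\zeta-\varphi)^2+\mu\,\mathrm{TV}(\varphi)\Big\}.$$
For a grid point $t\in E$, adding $x\mathbf 1_{(e,t]}$ to $\varphi_\mu$ changes its total variation by at most $|x|$. Minimality, with $x\to0$ from both sides, gives
$$\Big|\int_e^t(\zeta-\varphi_\mu)\Big|\le\mu. \tag{20}$$
Using $\varphi_\mu$ as a competitor for the parameter $\mu/2$ gives $\mu\,\mathrm{TV}(\varphi_\mu)\le2[U(\mu)-U(\mu/2)]$. Using $\varphi=0$ gives $0\le U\le\frac12R_E^2|E|$.

Put $\theta_l=\varepsilon g_lR_E$ and $V_l=\mathrm{TV}(\varphi_{\theta_l/8})$. Since $\theta_l$ doubles with $l$, the preceding bounds telescope to
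$$\sum_{l\le k}\theta_lV_l\le8R_E^2|E|. \tag{21}$$

*Step 4: The remaining updates.* Let $\nu_l$ be the number of level-$l$ updates in $E$ that belong to neither of the first two classes. Suppose that $\nu_l\ge1$, and let $t_1<\dots<t_{\nu_l+2}$ be the late level-$l$ updates in $E$. These are consecutive updates of that level, and $g_l\le|E|$.

For $1\le j\le\nu_l+1$, let $\ell_j=t_{j+1}-t_j$. Let $s_j$ and $\tilde s_j$ be the averages of $\zeta$ and $\varphi_{\theta_l/8}$ over $(t_j,t_{j+1}]$. We have three estimates:

- By (6), $|s_j-s_{j-1}|>\theta_l/\ell_j$ for $j\ge2$.
- By (20), $|s_j-\tilde s_j|\le\theta_l/(4\ell_j)$ for all $j$.
- The averages satisfy $\sum_{j\ge2}|\tilde s_j-\tilde s_{j-1}|\le V_l$. Indeed, this bound holds for the values of $\varphi_{\theta_l/8}$ at one point from each interval, and we may average over those points.

The triangle inequality now gives
$$\theta_l\sum_{j\ge2}\frac1{\ell_j}\le V_l+\frac{\theta_l}{4\ell_1}+\frac{\theta_l}2\sum_{j\ge2}\frac1{\ell_j}.$$
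Since $\ell_1\ge g_l$, it follows that $\sum_{j\ge2}1/\ell_j\le2V_l/\theta_l+1/(2g_l)$. By the Cauchy–Schwarz inequality, $\nu_l^2\le|E|\sum_{j\ge2}1/\ell_j$. Therefore
$$(g_l\nu_l)^2\le|E|\Big(\frac{2\theta_lV_l}{\varepsilon^2R_E^2}+\frac{g_l}2\Big).$$

Sum this over the levels with $\nu_l\ge1$. Using (21), $g_l\le|E|$, and $\varepsilon\le1$, we get
$$\sum_{l\le k}(g_l\nu_l)^2\le\Big(\frac{16}{\varepsilon^2}+1\Big)|E|^2\le\frac{17}{\varepsilon^2}|E|^2 .$$
A second application of Cauchy–Schwarz gives $\sum_lg_l\nu_l\le\sqrt{17(k+1)}\,|E|/\varepsilon$. Summing over $E$ and adding the first two classes,
$$\sum_{l\le k}g_lN_l\le\Big(2+\frac{16}\varepsilon+\frac{\sqrt{17(k+1)}}\varepsilon\Big)g_k\le\frac{23}\varepsilon\sqrt{k+1}\;g_k .\qquad∎$$

### I. Proofs of Theorem 4 and Corollary 1

*Step 1: Deadlines.* Let $P$ be the least multiple of $4$ that is at least $184\sqrt{K+1}/\varepsilon$. Then $P\le B$. We claim that a level-$k$ update issued at time $w$ is finished by time $w+g_k$.

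Use induction on $k$ and, within a level, on $w$. The grids are nested, so all updates of levels at most $k$ issued before $w$ are finished by time $w$. By Lemma 4, those issued in $W=[w,w+g_k)$ need at most $8\sum_{l\le k}g_lN_l\le Pg_k$ packets. They have priority over all higher levels, and $W$ has $Pg_k$ slots. If the update were unfinished at $w+g_k$, every slot of $W$ would have served these packets and some would still remain. This is impossible.

*Step 2: Causality.* By time $t+g_k$, each follower $i<2^{k+1}$ knows whether a level-$k$ update was issued at the grid time $t$. It can therefore compute $F_k(t)$. It knows the linear piece of $F_k$ at $s$ by time $s+2g_k\le s+2^k-\frac12$. This is what (7) requires.

*Step 3: Peak bounds.* Let $r=\|z_0\|_\infty$. By (6), $|F_k-I_k|\le2\varepsilon g_kr$ on the grid, and hence everywhere. It follows that $|\dot F_k|\le(1+4\varepsilon)r=\Gamma r$. By (7), $|z_i|\le\Gamma r$ and $|u_i|\le2\Gamma r$.

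By (10), $|\delta_1|\le r+2\varepsilon g_0r\le\Gamma r$. For $2^k<i\le2^{k+1}$, the error $\delta_i(t)$ is an average of values of $2^{-k}[F_k(s+2^k)-F_{k+1}(s)]$. The interval $[s,s+2^k]$ meets $g_{k+1}\mathbb Z$, where $I_k$ and $I_{k+1}$ agree. By (9),
$$|\delta_i|\le r+2^{-k}\cdot2\varepsilon r\,(g_k+g_{k+1})=\big(1+\tfrac32\varepsilon\big)r\le\Gamma r .$$

*Step 4: Plant stability.* Suppose that $y_0$ is eventually affine. Every level is updated on $g_K\mathbb Z$, so eventually its last two updates lie on the affine part. From then on its predictions are exact and $F_k=y_0$. Equation (7) then gives $y_i(t)=y_0(t-i)$ for large $t$. This proves Theorem 4. ∎

For Corollary 1, divide time into frames of length $\frac14$. The number of successful slots in a frame is binomial with mean $qP/4\ge B/2$. By the Chernoff bound, it falls below half its mean with probability at most $e^{-qP/32}$. Outside an event of probability at most $\lceil4T\rceil e^{-qP/32}$, each of the first $\lceil4T\rceil$ frames thus has at least $B/4$ successful slots. Every window $W$ of Step 1 that ends by time $T$ then has at least $Bg_k$ successful slots, so all deadlines up to $T$ are met. The motion on $[0,T]$ consequently coincides with that of Theorem 4. ∎
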